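# The Winner's Curse Determines Minimax Regret in Policy Learning with Implementation Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize how well a treatment policy can be learned from an experiment when policies are costly to implement. The policy class and the cost function are arbitrary, and the class may have infinite VC dimension. Up to a factor of log n, minimax regret equals the worst-case winner's curse, the upward bias of the best in-sample net welfare. One algorithm attains this rate for every class and cost function. It marks up all implementation costs by a common percentage, chosen on held-out data, and uses no other penalty. Unpenalized welfare maximization and maximal-discrepancy penalization can both be polynomially slower. The VC dimensions of the affordable policies do not determine the rate. We compute the rate explicitly for decision trees with costly splits and measurement plans.

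Keywords: *Statistical decisions, Policy design, Minimax regret, Empirical welfare maximization*

## 1 Introduction

We study a planner who uses an experiment to choose a targeting rule and must then pay to carry the rule out. A rule may require a household survey, and each added eligibility condition makes it harder to administer. Building on Lakkaraju and Rudin (2017), Zhou, Gechter, and Samii (2022, henceforth ZGS) subtract these costs from welfare, so that the complexity of the chosen rule is the outcome of a cost-benefit comparison. They ask how learning improves with the sample size, and they bound the regret of a penalized procedure.

Their bound leaves open how hard the problem is. Without costs, the minimax regret over a class of VC dimension $d\le n$ is of order $\sqrt{d/n}$ (Kitagawa and Tetenov, 2018). With costs, the planner need not fix a class of finite dimension at all. To our knowledge, neither the minimax rate nor a procedure attaining it has been found for general costs.

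We provide both, up to logarithmic factors. Suppose an analyst reports the highest net welfare that any policy achieves in the sample. The report is biased upward, and we write $J_n$ for the largest bias over populations. We show that the minimax regret $R_n$ satisfies

$$\frac{J_n}{C\log n}\le R_n\le C J_n\log n .$$

The constant depends only on the overlap of the experiment. Apart from countability, we require of the policies only that treating everyone and treating no one carry no implementation cost. The upper bound is attained by maximizing empirical welfare after multiplying all costs by a common factor.

The characterization has three consequences. First, VC dimension ceases to determine the rate once policies have prices. Two menus whose affordable policies have comparable VC dimension at every budget can have minimax regrets near $n^{-1/4}$ and $n^{-1/2}$. Second, we obtain an explicit rate for trees and measurement plans of the kind used by ZGS. Third, there are menus of that kind on which our algorithm has regret near $n^{-1/2}$, while maximal-discrepancy penalization has regret of order at least $n^{-1/3}$.

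We contribute to the econometric literature on treatment choice that follows Manski (2004). Stoye (2009) shows that data can be useless for minimax regret when rich covariates may be used freely. Later work restricts the policy class (Kitagawa and Tetenov, 2018; Athey and Wager, 2021) or selects among classes with a statistical penalty (Mbakop and Tabord-Meehan, 2021; ZGS). Opocher (2026) studies the choice between better measurement and larger samples, and Zhou et al. (2026) bound the regret of learned sequential testing policies. Our result gives nearly matching upper and lower bounds for each individual menu of policies and costs.

We also contribute to statistical learning theory. The bias $J_n$ is known as the optimizer's curse or winner's curse (Smith and Winkler, 2006; Andrews, Kitagawa, and McCloskey, 2024). It is a relative of local and offset Rademacher complexities (Bartlett, Bousquet, and Mendelson, 2005; Koltchinskii, 2006; Liang, Rakhlin, and Sridharan, 2015). Minimax results for penalized trees concern structured classes of distributions and do not count the penalty as a real cost (Scott and Nowak, 2006; Xu, Ghosh, and Tan, 2026). The closest precedent is Shalev-Shwartz, Shamir, Srebro, and Sridharan (2010). By treating a sample as a population, they show that learnability forces the empirical optimal value to converge, with a polynomial loss in the rate. Our lower bound iterates that device and loses only a logarithm. The converse, that a small bias permits a small regret, is our main technical result.

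Section 2 describes the experiment and section 3 the planner's objective. Section 4 gives the algorithm and section 5 the general theory. Section 6 treats trees and measurement plans. Proofs are in the appendix.

## 2 Setting

Units $i=1,\dots,n$ have covariates $X_i$ in a measurable space $\mathbb X$ and potential outcomes $Y_i(0),Y_i(1)\in[0,1]$. These are drawn independently from an otherwise unrestricted population $P$. We observe $X_i$, a treatment $D_i\in\{0,1\}$, and $Y_i=Y_i(D_i)$. Let $\tau(x)=E[Y(1)-Y(0)\mid X=x]$.

**Assumption 1** *(Design) Treatment is assigned independently across units, and independently of the potential outcomes given $X_i$. The propensity score $e(x)=\Pr(D_i=1\mid X_i=x)$ is known and lies in $[\kappa,1-\kappa]$ for some $\kappa>0$.*

We convert the data into scores taking the values $\pm1$. Retain a treated unit with probability $\kappa/e(X_i)$ and a control unit with probability $\kappa/(1-e(X_i))$. For each retained unit, draw $\tilde Y_i\sim\text{Bernoulli}(Y_i)$ and set

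$$Z_i=(2D_i-1)(2\tilde Y_i-1).\tag{1}$$

Given its covariates, a unit is retained with probability $2\kappa$, and a retained unit is treated with probability one half. The retained pairs $(X_i,Z_i)$ are therefore i.i.d., have the population covariate distribution, and satisfy $E[Z\mid X]=\tau(X)$. In a balanced experiment with binary outcomes, no unit is dropped and no randomization is needed.

A distribution $Q$ on $\mathbb X\times\{-1,1\}$ defines a signed measure $\mu$, and $n$ independent draws from $Q$ define its sample version:

$$\langle\mu,f\rangle=E_Q[Zf(X)],\qquad \langle\hat\mu_n,f\rangle=\frac1n\sum_{i=1}^n Z_if(X_i).$$

We write $\|\mu\|=\sup_{|f|\le1}\langle\mu,f\rangle$. Every signed measure with $\|\mu\|\le1$ arises from some $Q$, since leftover probability can be placed at one point with a fair sign.

## 3 Policy Menus with Implementation Costs

A policy is a measurable map $\pi:\mathbb X\to\{-1,1\}$, where $1$ means treatment. A *menu* is a finite or countable list $\Pi$ of policies, each with a known cost $g(\pi)\ge0$. The same map may appear more than once at different costs. The planner's utility is

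$$U(\pi)=E[\tau(X)\mathbb 1\{\pi(X)=1\}]-\tfrac12 g(\pi).$$

In ZGS, $g/2$ is a measurement cost plus a complexity cost. We impose no such structure.

**Assumption 2** *(Free uniform policies) The menu contains $\pi\equiv1$ and $\pi\equiv-1$ at cost zero.*

Since $2U(\pi)=E[\tau(X)]+\langle\mu,\pi\rangle-g(\pi)$, we work with the *net value* and its optimum:

$$V_\mu(\pi)=\langle\mu,\pi\rangle-g(\pi),\qquad G(\mu)=\sup_{\pi\in\Pi}V_\mu(\pi).$$

On $\{\|\mu\|\le1\}$, the function $G$ is convex and 1-Lipschitz, with values in $[0,1]$ and $G(0)=0$. A policy with $g(\pi)>1$ is always worse than one of the uniform policies. We delete such policies, which leaves $G$ unchanged. Regret is then at most 3.

The minimax regret, in units of twice the utility, is

$$R_n=\inf_{\hat\pi}\sup_P E\big[G(\mu)-V_\mu(\hat\pi)\big].$$

The infimum is over all possibly randomized maps from the $n$ experimental observations to the menu.

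**Definition 1** *The worst-case winner's curse of the menu is*

$$J_n=\sup_Q\big\{E[G(\hat\mu_n)]-G(\mu)\big\}.$$

Thus $J_n$ compares two optimal values and does not involve the true performance of any selected policy. A policy may look barely better than the optimum in the sample and be far worse in the population. Section 6.2 shows that this happens, so a small $J_n$ does not by itself make the in-sample winner a good choice.

## 4 Algorithm

The algorithm discounts the estimated gain of every policy by a factor $1-\gamma$. Equivalently, it multiplies all costs by $1/(1-\gamma)$.

**Algorithm 1: Policy Learning via Cost Markup**

1. Form the scores (1), and let $N$ be the number of retained units. If $N<48$, treat no one.
2. Use the first $n'=24\lfloor N/48\rfloor$ retained units for training, with signed measure $\hat\mu$. Use the rest for validation.
3. For each $\gamma\in\{2^{-1},2^{-2},\dots,2^{-\lceil\log_2N\rceil}\}$, let $\hat\pi_\gamma$ be the first policy on the menu that comes within $1/n'$ of maximizing
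$$(1-\gamma)\langle\hat\mu,\pi\rangle-g(\pi).$$
4. Return the candidate $\hat\pi$ with the highest net value on the validation units, computed at the true costs.

The procedure solves $O(\log n)$ welfare maximization problems of the kind the planner already faces. It needs no knowledge of $J_n$ or of any dimension. Choosing a multiplier by validation is familiar from cost-complexity pruning (Breiman, Friedman, Olshen, and Stone, 1984). There, however, the multiplied quantity is chosen to reflect statistical complexity, whereas $g$ may bear no relation to it.

## 5 Theory

Below, $C$ denotes a positive constant that may change between occurrences. It depends at most on $\kappa$, and never on $n$, $\mathbb X$, or the menu. Assumptions 1 and 2 are maintained throughout.

**Theorem 5.1** *For every menu and every $n\ge2$, the output $\hat\pi$ of Algorithm 1 satisfies*

$$\frac{J_n}{C\log(4/J_n)}\le R_n\le\sup_PE\big[G(\mu)-V_\mu(\hat\pi)\big]\le C\left(J_n\sqrt{\log n}+\frac{\log n}{\sqrt n}\right).$$

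*Moreover $J_n\ge1/(2\sqrt n)$, so that $J_n/(C\log n)\le R_n\le CJ_n\log n$.*

Proof: see appendix A.1.

The upper bound rests on two lemmas. The first says that a small winner's curse limits the dimension of any set of nearly tied policies. The tie must occur at a signed measure of norm less than one, which is what the markup ensures.

**Lemma 5.1** *Let $0<\gamma\le1$, $\|\nu\|\le1-\gamma$, and $\sigma\ge0$. If the class $\{\pi\in\Pi:V_\nu(\pi)\ge G(\nu)-\sigma\}$ shatters $d\ge1$ points, then*

$$J_n+\sigma\ge\frac{\gamma}{\sqrt{1+3\gamma n/d}}\ge\frac12\min\left\{\gamma,\sqrt{\frac{\gamma d}{n}}\right\}.$$

Proof: see appendix A.2.

The second says that doubling the sampling noise does little more harm than dividing the sample size by twelve. The remainder is linear in the ratio of dimension to sample size.

**Lemma 5.2** *Let $F\subseteq\Pi$ be nonempty with VC dimension at most $d$, let $v:F\to\mathbb R$ be bounded, and let $s\in[0,1]$. For every $Q$ and every integer $\ell\ge1$,*

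$$E\sup_{\pi\in F}\big\{v(\pi)+2s\langle\hat\mu_{12\ell}-\mu,\pi\rangle\big\}\le E\sup_{\pi\in F}\big\{v(\pi)+s\langle\hat\mu_\ell-\mu,\pi\rangle\big\}+\frac{C(d+1)\log(2\ell)}{\ell}.$$

Proof: see appendix A.3.

The lemmas combine as follows. When $J_n$ is small, the policy fitted to the training sample is nearly optimal for its first half alone. By lemma 5.1, it then lies in a class of controlled dimension that is independent of the second half. Its regret is bounded by the winner's curse of that class under doubled noise. Lemma 5.2 converts this into the ordinary winner's curse.

If all costs are zero and $\Pi$ has VC dimension $d\le n$, lemma 5.1 and the usual uniform law give $J_n\asymp\sqrt{d/n}$. Theorem 5.1 then recovers the rate of Kitagawa and Tetenov (2018) up to logarithms. For general costs, VC dimension still decides whether learning is possible.

**Corollary 1** *For a fixed menu, $R_n\to0$ if and only if $\{\pi:g(\pi)\le1-t\}$ has finite VC dimension for every $t\in(0,1]$.*

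Proof: see appendix A.4.

VC dimension does not decide how fast learning is, even after discarding the policies that are never optimal.

**Theorem 5.2** *For all sufficiently large $n$ there are two menus on the same covariate space with the following properties.*

*(i) They contain the same number of policies at each cost. At every budget, the VC dimensions of their affordable policies agree within an absolute constant factor.*

*(ii) In each, the policies that are optimal for some population form a class of VC dimension of order $\sqrt n$.*

*(iii) The first has $R_n\ge n^{-1/4}/(C\log n)$, and the second has $R_n\le Cn^{-1/2}(\log n)^{3/2}$.*

Proof: see appendix A.5.

In the first menu, exponentially many policies can be tied at once. In the second, no population produces more than polynomially many ties. The winner's curse detects this difference.

## 6 Application

In their study of PROGRESA, ZGS compare nested measurement plans and charge decision trees a fixed amount per split. We compute the minimax rate for menus of this form with binary covariates.

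### 6.1 Trees and Measurement Plans

Let $\mathbb X=\{-1,1\}^p$. Plan $m\in\{0,\dots,M\}$ measures the first $p_m$ covariates at cost $c_m$, where

$$0=p_0<p_1<\dots<p_M=p,\qquad 0=c_0\le c_1\le\dots\le c_M<1.$$

A policy consists of a plan and a decision tree on that plan's covariates, with no covariate repeated along a path. A tree with $k$ splits under plan $m$ costs $c_m+\lambda k$, where $\lambda\ge0$. Let $t_m=1-c_m$, the most that any policy under plan $m$ could deliver in net value.

**Theorem 6.1** *Let $n\ge2$ and*

$$\rho_n=\frac1{\sqrt n}+\max_{1\le m\le M}\min\left\{t_m,\ \sqrt{\frac{t_m2^{p_m}}{n}},\ \frac{t_m}{\sqrt{\lambda n}}\right\},$$

*where the last entry is infinite if $\lambda=0$. Then $\rho_n/C\le J_n\le C\rho_n\sqrt{\log(np)}$. Hence $\rho_n$ is the minimax rate up to logarithmic factors, and Algorithm 1 attains it.*

Proof: see appendix A.6.

Each entry of the minimum is a separate limit on the loss associated with a plan. The plan may offer little surplus, it may distinguish few types of people, or its surplus may pay for few splits. In the last case the loss is of order $t_m/\sqrt{\lambda n}$, and the number of measured covariates enters only through a logarithm.

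### 6.2 Comparison of Procedures

Take a balanced experiment with binary outcomes and even $n$. We compare Algorithm 1 with two procedures applied to the scores (1).

Empirical welfare maximization (EWM) maximizes $V_{\hat\mu_n}$. Penalized welfare maximization (PWM) groups the policies by plan and by a bound $k$ on the number of splits. From each group's best empirical net value it subtracts the maximal discrepancy $\sup_\pi\langle\hat\mu^{(1)}-\hat\mu^{(2)},\pi\rangle$ between the two half-samples (Bartlett, Boucheron, and Lugosi, 2002). It may also subtract a nondecreasing function of $k$, such as the term $\sqrt{k/n}$ used by ZGS. It then selects the best group.

**Theorem 6.2** *For all sufficiently large even $n$, there are menus as in section 6.1 on which Algorithm 1 has worst-case regret at most $Cn^{-1/2}\log n$, while*

*(i) on one of them, EWM has worst-case regret at least $1/2$;*

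*(ii) on another, PWM has worst-case regret at least $n^{-1/3}/C$.*

Proof: see appendix A.7.

Both examples involve a survey whose cost absorbs most of the possible gain. EWM buys the survey in order to fit noise, and PWM declines a survey that is worth buying. In both, $Z$ equals the doubly robust score at the true nuisance functions, so first-stage estimation plays no part.

## 7 Conclusion

With implementation costs, the worst-case winner's curse takes over the role that VC dimension plays in costless policy learning. It determines minimax regret up to a logarithmic factor for every menu. A validated markup on the planner's own costs is enough to attain this rate.

We have not determined whether the logarithmic factors can be removed. Our analysis also assumes a binary treatment, a known propensity score, and costs that do not depend on the unknown population. A doubly robust version for observational studies remains open.

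## A Appendix

### Technical Results

We use the Chernoff and Hoeffding inequalities, Sauer's lemma, and the following standard facts. Fact (F2) is from Haussler (1995). The others can be found in Boucheron, Bousquet, and Lugosi (2005).

- **(F1)** Suppose a function of $n$ independent variables changes by at most $a$ when one variable changes. Then it exceeds its mean by $y>0$ with probability at most $\exp(-2y^2/(na^2))$.
- **(F2)** In a class of VC dimension at most $d$, a set of policies whose pairwise disagreement probabilities all exceed $\epsilon\in(0,1)$ has at most $e(d+1)(2e/\epsilon)^d$ members.
- **(F3)** Suppose a countable class of sets picks out at most $S$ subsets of any $2h$ points. Let $\hat P$ be the empirical distribution of $h$ draws from $P$. With probability at least $1-\delta$, every set $A$ in the class satisfies $\hat P(A)\le2P(A)+4\log(4S/\delta)/h$.
- **(F4)** For a countable class of VC dimension $d\ge1$, $E\sup_\pi|\langle\hat\mu_n-\mu,\pi\rangle|\le C\sqrt{d/n}$.

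If $S$ is a sum of independent symmetric $\{-1,0,1\}$-valued variables and $ES^2=a$, then $ES^4\le a+3a^2$. Hölder's inequality gives

$$E|S|\ge\frac{(ES^2)^{3/2}}{(ES^4)^{1/2}}\ge\frac{a}{\sqrt{1+3a}}.\tag{2}$$

**Lemma A.1**

*(i) $1/(2\sqrt n)\le J_n\le1$.*

*(ii) $EG(\hat\mu_n)$ is at least $G(\mu)$ and is nonincreasing in $n$. Hence $J_n$ is nonincreasing.*

*(iii) $EG(s\hat\mu_n)\le G(s\mu)+J_n$ for $s\in[0,1]$.*

*(iv) If $n\le K\ell$, then $J_\ell\le C_KJ_n$, where $C_K$ depends only on $K$.*

*Proof.* (i) The upper bound holds because $0\le G\le1$. For the lower bound, apply lemma 5.1 with $\nu=0$, $\gamma=1$, $\sigma=0$, and $d=1$. The proof of that lemma does not use this one.

(ii) The measure $\hat\mu_{n+1}$ has mean $\mu$ and is the average of its leave-one-out versions. Both claims follow by convexity, as in Mak, Morton, and Wood (1999).

(iii) Flip each $Z_i$ independently with probability $(1-s)/2$. The new sample comes from a distribution with signed measure $s\mu$. Given the original sample, its empirical signed measure has mean $s\hat\mu_n$. Apply Jensen's inequality.

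(iv) Let $n\ge2$, and let $\hat\mu_n^*$ be the signed measure of a bootstrap resample of size $n$. Applying the definition of $J_n$ twice gives

$$EG(\hat\mu_n^*)\le G(\mu)+2J_n.$$

Condition on the resampling indices, and let $k$ be the number of distinct ones. Then $\hat\mu_n^*$ is a weighted average of $k$ independent observations. Averaging over permutations of these observations shows that the conditional mean of $G(\hat\mu_n^*)$ is at least $EG(\hat\mu_k)$.

We have $Ek=n(1-(1-1/n)^n)\le3n/4$, so $k\le7n/8$ with probability at least $1/7$. By (ii), $J_{\lfloor7n/8\rfloor}\le14J_n$. Iterating this inequality and using monotonicity proves (iv). ∎

### A.1 Proof for theorem 5.1

**Lower bound.** Any distribution of $(X,Z)$ defines a population through $Y(1)=(1+Z)/2$ and $Y(0)=(1-Z)/2$. The experiment on this population can be simulated from $n$ draws of $(X,Z)$. It therefore suffices to consider procedures that observe those draws.

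Fix $Q$, with signed measure $\mu$, and draw $(x_i,z_i)_{i\le n}$ independently from $Q$. For $A\subseteq\{1,\dots,n\}$, define

$$\mu^A=\frac1n\sum_{i\in A}z_i\delta_{x_i}+\Big(1-\frac{|A|}n\Big)\mu,\qquad f(A)=EG(\mu^A).$$

The measure $\mu^A$ belongs to the following random population. To sample a unit, choose an index $i$ uniformly from $\{1,\dots,n\}$. Return $(x_i,z_i)$ if $i\in A$, and return a fresh draw from $Q$ otherwise.

Give a procedure $n$ such units, and let $I$ be the set of sampled indices. Conditional on the data and the indices, the pairs $(x_i,z_i)$ with $i\in A\setminus I$ still have distribution $Q$. The conditional mean of $\mu^A$ is thus $\mu^{A\cap I}$. The selected policy consequently has conditional expected net value at most $G(\mu^{A\cap I})$. Worst-case regret is at least average regret, so for every $A$,

$$R_n\ge f(A)-Ef(A\cap I).\tag{3}$$

Let $A_0=\{1,\dots,n\}$ and $A_{j+1}=A_j\cap I_j$, where the $I_j$ are independent copies of $I$. Each index belongs to $I$ with probability at most $3/4$, so $E|A_r|\le(3/4)^rn$. Since $G$ is 1-Lipschitz, $f(A)\le G(\mu)+2|A|/n$. Averaging (3) over $A_j$ and summing over $j<r$ gives

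$$EG(\hat\mu_n)-G(\mu)\le rR_n+2(3/4)^r.$$

Take the supremum over $Q$ and set $r=\lceil\log(4/J_n)/\log(4/3)\rceil$. This yields $R_n\ge J_n/(2r)$.

**Upper bound for a fixed markup.** In this part, $n=24\ell$ denotes the size of the training sample. Put

$$b=J_\ell+\sqrt{\frac{\log n}{n}}.$$

We claim that, whenever $16b<\gamma<1$,

$$E\big[G(\mu)-V_\mu(\hat\pi_\gamma)\big]\le C\left(\gamma+\frac{b^2\log n}{\gamma}\right).\tag{4}$$

Write $s=1-\gamma$. Let $\hat\mu^{(1)}$ and $\hat\mu^{(2)}$ be the signed measures of the two halves of the training sample, so that $\hat\mu$ is their average.

*Step 1: the selected policy is nearly optimal for the first half.* The two deficits

$$G(s\hat\mu^{(j)})-V_{s\hat\mu^{(j)}}(\hat\pi_\gamma),\qquad j=1,2,$$

are nonnegative. By the definition of $\hat\pi_\gamma$, their sum is at most $\Xi+2/n$, where

$$\Xi=G(s\hat\mu^{(1)})+G(s\hat\mu^{(2)})-2G(s\hat\mu).$$

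Lemma A.1 and Jensen's inequality give $E\Xi\le2J_{n/2}\le2J_\ell$. Changing one observation changes $\Xi$ by at most $8/n$. By (F1), $\Xi\le2J_\ell+6\sqrt{\log n/n}$ with probability at least $1-1/n$. On that event, $\hat\pi_\gamma$ belongs to

$$F=\big\{\pi:V_{s\hat\mu^{(1)}}(\pi)\ge G(s\hat\mu^{(1)})-\sigma\big\},\qquad\sigma=2J_\ell+8\sqrt{\frac{\log n}n}.$$

The class $F$ is nonempty and depends only on the first half.

*Step 2: the class $F$ has small dimension.* We have $\|s\hat\mu^{(1)}\|\le1-\gamma$ and $J_n+\sigma\le8b<\gamma/2$. If $F$ shatters $d$ points, lemma 5.1 forces $\frac12\sqrt{\gamma d/n}\le8b$. Thus, for every realization of the first half,

$$VC(F)\le256\,nb^2/\gamma.\tag{5}$$

*Step 3: regret is bounded by a maximum with doubled noise.* Define

$$T=E\big[V_{s\mu}(\hat\pi_\gamma)+2s\langle\hat\mu^{(2)}-\mu,\hat\pi_\gamma\rangle\big].$$

Exchanging the two halves does not change $\hat\pi_\gamma$. We may therefore replace $\hat\mu^{(2)}$ by $\hat\mu$ in this expectation, which gives

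$$T=2EV_{s\hat\mu}(\hat\pi_\gamma)-EV_{s\mu}(\hat\pi_\gamma)\ge2G(s\mu)-\frac2n-EV_{s\mu}(\hat\pi_\gamma).\tag{6}$$

On the other hand, all terms in the definition of $T$ are bounded by absolute constants. Step 1 therefore gives

$$T\le E\sup_{\pi\in F}\big\{V_{s\mu}(\pi)+2s\langle\hat\mu^{(2)}-\mu,\pi\rangle\big\}+\frac Cn.$$

Condition on the first half and apply lemma 5.2 with $v=V_{s\mu}$. The expectation on the right of that lemma is at most $EG(s\hat\mu_\ell)$, which is at most $G(s\mu)+J_\ell$ by lemma A.1(iii). Using (5) and $\log n/n\le b^2$, we obtain

$$T\le G(s\mu)+J_\ell+\frac{Cb^2\log n}{\gamma}.\tag{7}$$

Combining (6) and (7),

$$G(s\mu)-EV_{s\mu}(\hat\pi_\gamma)\le J_\ell+\frac{Cb^2\log n}{\gamma}.$$

Since $J_\ell\le\gamma$ and $|V_\mu(\pi)-V_{s\mu}(\pi)|\le\gamma$ for every $\pi$, this proves (4).

**Upper bound for Algorithm 1.** Now let $n$ again be the size of the experiment. We may assume that $n$ exceeds a constant depending on $\kappa$, because regret is at most 3.

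The retained count $N$ is binomial with mean $2\kappa n$, so $\Pr(N<\kappa n)\le e^{-\kappa n/4}$. Condition on a value $N\ge\kappa n$. Then $\ell=\lfloor N/48\rfloor\ge\kappa n/96$, and lemma A.1(iv) gives

$$b=J_\ell+\sqrt{\frac{\log n'}{n'}}\le C\left(J_n+\sqrt{\frac{\log n}{n}}\right).$$

Let $\gamma^*=17b\sqrt{\log n'}$. If $\gamma^*>1/2$, the claimed bound is trivial. Otherwise the grid contains a value in $[\gamma^*,2\gamma^*]$. By (4), the corresponding candidate has expected regret at most $Cb\sqrt{\log n}$.

There are at most $\lceil\log_2n\rceil$ candidates and at least $N/2$ independent validation units. By Hoeffding's inequality and a union bound, selection adds at most $C\sqrt{\log n/n}$ to the expected regret. This proves the upper bound. The last sentence of the theorem follows from lemma A.1(i). ∎

### A.2 Proof for lemma 5.1

Let $x_1,\dots,x_d$ be the shattered points. For each $\omega\in\{-1,1\}^d$, fix a policy $\pi_\omega$ in the class with $\pi_\omega(x_j)=\omega_j$ for all $j$.

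Define $Q$ as a mixture. With probability $1-\gamma$, draw from a distribution with signed measure $\nu/(1-\gamma)$; this component is absent if $\gamma=1$. With probability $\gamma$, draw a uniform $x_j$ and an independent fair sign. The signed measure of $Q$ is $\nu$.

Separating the draws by component, write

$$\hat\mu_n=\hat\nu+\frac1n\sum_{j=1}^dS_j\delta_{x_j},\qquad E\hat\nu=\nu.$$

Let $\omega_j$ be the sign of $S_j$, with zeros resolved by independent fair coins. Given the component labels, the locations, and the first-component draws, the $S_j$ are independent and symmetric. Hence $\omega$ is uniform and independent of $\hat\nu$. It follows that

$$EG(\hat\mu_n)\ge EV_{\hat\mu_n}(\pi_\omega)=EV_\nu(\pi_\omega)+\frac dnE|S_1|\ge G(\nu)-\sigma+\frac dnE|S_1|.$$

Apply (2) with $a=\gamma n/d$ to obtain the first inequality of the lemma. The second follows from $1+3a\le4\max\{1,a\}$. ∎

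### A.3 Proof for lemma 5.2

**Finite classes.** We use Lindeberg replacement for a smoothed maximum, as in Chatterjee (2005). We leave a constant-factor gap between the two variances, so that each replacement is an inequality with no error term.

For $y\in\mathbb R^F$, let $\Phi(y)=\log\sum_{\pi\in F}e^{y(\pi)}$. Define the random vector

$$\xi(\pi)=\frac s8\big(Z\pi(X)-\langle\mu,\pi\rangle\big),$$

and let $\zeta$ be one sixth of the sum of twelve independent copies of $\xi$. Both vectors have mean zero, and their coordinates satisfy $|\xi|\le1/4$ and $|\zeta|\le1/2$.

Fix $y$. Let $\bar u$ and $\operatorname{var}(u)$ be the mean and variance of the coordinates of $u$ under the weights $w(\pi)=e^{y(\pi)-\Phi(y)}$. Then

$$\Phi(y+u)-\Phi(y)=\bar u+\log\sum_\pi w(\pi)e^{u(\pi)-\bar u}.$$

For $|x|\le1$ we have $e^x\le1+x+x^2$, and therefore

$$E\Phi(y+\zeta)-\Phi(y)\le E\operatorname{var}(\zeta).$$

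For $|x|\le1/2$ we have $e^x\ge1+x+0.4x^2$. Since $\operatorname{var}(\xi)\le1/16$,

$$E\Phi(y+\xi)-\Phi(y)\ge E\log\big(1+0.4\operatorname{var}(\xi)\big)\ge\tfrac13E\operatorname{var}(\xi).$$

The map $u\mapsto\operatorname{var}(u)$ is a quadratic form, so $E\operatorname{var}(\zeta)=\frac{12}{36}E\operatorname{var}(\xi)$. We conclude that $E\Phi(y+\zeta)\le E\Phi(y+\xi)$ for every $y$.

Replacing independent copies one at a time gives

$$E\Phi\Big(\frac\ell8v+\sum_{j\le\ell}\zeta_j\Big)\le E\Phi\Big(\frac\ell8v+\sum_{j\le\ell}\xi_j\Big).$$

The two arguments of $\Phi$ are $\ell/8$ times the two processes in the lemma. Since $\max y\le\Phi(y)\le\max y+\log|F|$, the lemma holds with remainder $8\log|F|/\ell$.

**General classes.** Put $h=12\ell$. By (F2) with $\epsilon=1/(2h)$, the class $F$ can be partitioned into at most $(2h)^{C(d+1)}$ groups, within each of which any two policies disagree with probability at most $1/h$. From each group choose a representative whose value of $v$ is within $1/h$ of the group's supremum.

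By Sauer's lemma, the disagreement sets of pairs of policies pick out at most $(2h+1)^{2d}$ subsets of any $2h$ points. Integrating (F3) shows that the largest empirical disagreement between a policy and its representative has expectation at most $C(d+1)\log(2h)/h$. Restricting the left side of the lemma to the representatives therefore lowers it by at most $C(d+1)\log(2h)/h$. Apply the finite case to the representatives, and then enlarge the supremum on the right to $F$. ∎

### A.4 Proof for corollary 1

Let $d_t$ be the VC dimension of $\{g\le1-t\}$. Suppose $d_t=\infty$. Apply lemma 5.1 with $\nu=0$, $\gamma=1$, and $\sigma=1-t$, and let $d\to\infty$. This gives $J_n\ge t$ for every $n$. By theorem 5.1, $R_n$ is bounded away from zero.

Conversely, suppose every $d_t$ is finite. A policy costing more than $1-t$ has net value below $t$, while one of the uniform policies has nonnegative net value. Restricting the menu to $\{g\le1-t\}$ thus loses at most $t$. By (F4), maximizing empirical net value over this class has regret at most $t+C\sqrt{d_t/n}$. Let $n\to\infty$ and then $t\to0$. ∎

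### A.5 Proof for theorem 5.2

Let $d=\lceil\sqrt n\rceil$, $\mathbb X=\{1,\dots,d\}$, and $\lambda=1/(2d)$. Besides the two uniform policies, each menu has $2^k$ policies at cost $k\lambda$, for $k=1,\dots,d$.

- In the first menu, these are all sign vectors equal to $1$ on the points $k+1,\dots,d$.
- In the second, they are drawn independently and uniformly from $\{-1,1\}^d$.

We show that some realization of the second menu has all the stated properties.

**Part (i).** Exactly $2^{k+1}$ policies cost at most $k\lambda$, so their VC dimension lies between $1$ and $k+1$. In the first menu it is at least $k$. In the second, level $k$ fails to shatter the first $\lfloor k/2\rfloor$ points with probability at most $2^{k/2}\exp(-2^{k/2})$. These probabilities sum to less than $1/4$ over $k\ge6$. Thus (i) holds with probability at least $3/4$.

**Part (ii).** On the same event, each menu shatters $\lfloor d/2\rfloor$ points with policies costing at most $1/2$. Put $\ell=\lfloor d/12\rfloor$. Lemma 5.1 with $\nu=0$, $\gamma=1$, and $\sigma=1/2$ gives $J_\ell\ge1/4$ for large $d$.

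The policies that are optimal for some population generate the same function $G$ as the whole menu. If their VC dimension is $d'$, then (F4) gives $J_\ell\le C\sqrt{d'/\ell}$. Hence $d/C\le d'\le d$.

**Part (iii), first menu.** Take $\nu=0.4(\delta_1-\delta_d)$. The level-$d$ policies with $\pi(1)=1$ and $\pi(d)=-1$ have net value $0.3$, and all other policies have net value at most zero. The optimal policies shatter $d-2$ points. Lemma 5.1 with $\gamma=0.2$ and $\sigma=0$ gives $J_n\ge n^{-1/4}/C$. Apply theorem 5.1.

**Part (iii), second menu.** As in the log-sum formula of discrete choice, the randomness makes $G$ close to the smooth function

$$H(\mu)=\lambda\log\sum_{\pi\in\Pi}e^{V_\mu(\pi)/\lambda}\ge G(\mu).$$

We need this closeness simultaneously for all $\mu$.

Fix $\mu$. Let $K(v)$ count the random policies with $V_\mu(\pi)\ge v$, and let $q(v)$ be the probability that a uniform sign vector satisfies $\langle\mu,\pi\rangle\ge v$. Then

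$$\bar K(v):=EK(v)=\sum_{k=1}^d2^kq(v+k\lambda),\qquad \bar K(v-\lambda)\le2\bar K(v)+2.\tag{8}$$

By Chernoff's inequality, for any $A>0$,

$$\tfrac12\bar K(v)-A\le K(v)\le2\bar K(v)+A\tag{9}$$

with probability at least $1-2e^{-A}$.

Choose a $\lambda$-net of $\{\|\mu\|\le1\}$ with at most $(3/\lambda)^d$ elements, and let $v$ range over the multiples of $\lambda$ in $[-2,2]$. With $A=Cd\log d$, inequality (9) holds for all these pairs $(\mu,v)$ with probability at least $3/4$. Fix a realization for which this event and the event in part (i) both occur.

For $\mu$ in the net, let $v_0$ be the smallest grid value strictly above $G(\mu)$. Then $K(v_0)=0$, so $\bar K(v_0)\le2A$. Iterating (8) and applying (9) gives $K(v_0-j\lambda)\le9A2^j$ at every lower grid value. All net values lie in $[-3/2,1]$, so

$$\sum_{\pi\in\Pi}e^{(V_\mu(\pi)-v_0)/\lambda}\le2+\sum_{j\ge1}9A2^je^{-(j-1)}\le CA.$$

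Thus $H\le G+C\lambda\log d$ on the net. Both functions are 1-Lipschitz, so this holds on the whole unit ball with a larger constant.

Finally, Jensen's inequality and Hoeffding's lemma give $EH(\hat\mu_n)\le H(\mu)+1/(2\lambda n)$. Therefore

$$J_n\le\frac{C\log d}{d}+\frac dn\le\frac{C\log n}{\sqrt n}.$$

Apply theorem 5.1. ∎

### A.6 Proof for theorem 6.1

Put $d_m=\min\{2^{p_m},t_m/\lambda\}$. The term of $\rho_n$ for plan $m$ equals $\min\{t_m,\sqrt{t_md_m/n}\}$.

**Upper bound.** Define the error rates $L(\pi)=\Pr(Z\ne\pi(X))=(1-\langle\mu,\pi\rangle)/2$ and $\hat L(\pi)=(1-\langle\hat\mu_n,\pi\rangle)/2$. There are at most $(p+2)^{2d_m+1}$ trees with at most $d_m$ splits, and $M\le p$. Put $u_m=C(d_m+1)\log(np)/n$. By Chernoff's inequality and a union bound, with probability at least $1-1/n$, all such trees under all plans satisfy

$$L(\pi)-\hat L(\pi)\le\sqrt{2\hat L(\pi)u_m}+2u_m.$$

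Let $\pi$ maximize $V_{\hat\mu_n}$. If it uses plan 0, then $G(\hat\mu_n)-G(\mu)\le|\langle\hat\mu_n-\mu,1\rangle|$, which has mean at most $n^{-1/2}$.

Suppose instead that it uses plan $m\ge1$. Its empirical net value is nonnegative, so it has at most $d_m$ splits and $\hat L(\pi)\le t_m/2$. On the event above,

$$G(\hat\mu_n)-G(\mu)\le\min\big\{t_m,\,2(L(\pi)-\hat L(\pi))\big\}\le C\min\big\{t_m,\sqrt{t_mu_m}\big\}.$$

Taking expectations gives $J_n\le C\rho_n\sqrt{\log(np)}$.

**Lower bound.** Since $J_n\ge1/(2\sqrt n)$, it suffices to treat a plan $m$ with $d_m\ge8$. Write $t=t_m$, and let $d=2^a$ be the largest power of two not exceeding $d_m/4$. Then $a\ge1$, $a+2\le p_m$, and $\lambda\le t/(4d)$.

Choose distinct covariates $x_1,\dots,x_a,y_1,y_2$ in plan $m$, with $x_1$ outside plan $m-1$. Hold all other covariates fixed. Give each of the $2d$ points with $y_1=y_2$ the sign $x_1\cdots x_ay_1$.

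Let $\nu_1$ put mass $1/(2d)$, with that sign, on each of these points. Let $\nu_2$ put mass $1/2$, with the same signs, on two of the points that differ only in $x_1$. Define

$$\nu=\tfrac t2\nu_1+(1-t)\nu_2,\qquad\|\nu\|=1-\tfrac t2.$$

Consider the $2^d$ trees that read all of $x_1,\dots,x_a$, then read either $y_1$ or $y_2$ in each resulting cell, and output the product of the values read. Each has $2d-1$ splits and net value $t/2-\lambda(2d-1)\ge0$.

These trees are optimal at $\nu$. A policy under a lower plan does not depend on $x_1$, so it has $\langle\nu,\pi\rangle=0$. Now take a tree with $k$ splits under plan $m$ or a higher plan. The signs cancel within any leaf containing more than one of the $2d$ points. Therefore

$$\tfrac t2\langle\nu_1,\pi\rangle-\lambda k\le\frac{t}{4d}\min\{k+1,2d\}-\lambda k\le\tfrac t2-\lambda(2d-1).$$

The remaining part of its net value is at most $(1-t)-c_m=0$.

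The $2^d$ optimal trees shatter the $d$ points with $(y_1,y_2)=(1,-1)$. Lemma 5.1 with $\gamma=t/2$ and $\sigma=0$, together with $d>d_m/8$, gives $J_n\ge\min\{t,\sqrt{td_m/n}\}/C$. ∎

### A.7 Proof for theorem 6.2

Both menus have $M=1$ and $\lambda=0$. In both, the parameters below give $\rho_n\le Cn^{-1/2}$ and $p=O(\log n)$. The bound for Algorithm 1 follows from theorems 5.1 and 6.1.

**Part (i).** Take $p=\lceil3\log_2n\rceil$ and $t_1=2/\sqrt n$. Let $X$ be uniform, and let both potential outcomes be fair coins independent of $X$. Then $\mu=0$ and $G(\mu)=0$.

By Chebyshev's inequality and a union bound, with probability at least $3/4-1/n$ the sampled covariates are distinct and $|\langle\hat\mu_n,1\rangle|<t_1$. On this event some tree fits every score and has empirical net value $t_1$. EWM therefore buys plan 1 and incurs regret $1-t_1$. Its expected regret exceeds $1/2$ for large $n$.

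**Part (ii).** Let $d=2^p$ be the largest power of two not exceeding $n^{1/3}$, and take $t_1=\frac12\sqrt{d/n}$. Then $t_1\le1/(2d)$. Let $X$ be uniform, let $Z$ be the product of its coordinates, and set $Y(1)=(1+Z)/2$ and $Y(0)=(1-Z)/2$. The optimal net value is $t_1$, and the uniform policies have net value zero.

The group for plan 0 has $k=0$, so the auxiliary penalty can only favor it, and we omit that penalty. Its penalized criterion is at least $-|\langle\hat\mu^{(1)}-\hat\mu^{(2)},1\rangle|$, which is $O_P(n^{-1/2})$ in magnitude.

Under plan 1, a tree with fewer than $d-1$ splits assigns the wrong sign to at least one cell. With probability tending to one, every cell has empirical mass at least $1/(2d)$. Maximal discrepancies are nonnegative, so all groups with $k<d-1$ then have criterion at most $t_1-1/d\le-1/(2d)$.

A group with $k\ge d-1$ contains every rule on the $d$ cells. Its maximal discrepancy is $(2/n)\sum_x|S_x|$, where $S_x$ is the difference between the two half-sample counts of cell $x$. By (2) with $a=n(d-1)/d^2\ge1$, this discrepancy has mean at least $\sqrt{(d-1)/n}$. By (F1), it differs from its mean by $O_P(n^{-1/2})$. The group's criterion is therefore at most

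$$\frac12\sqrt{\frac dn}-\sqrt{\frac{d-1}{n}}+O_P(n^{-1/2}).$$

With probability tending to one, every plan-1 group thus has criterion at most $-n^{-1/3}/C$, and PWM selects plan 0. Its expected regret is at least $(1-o(1))t_1$, which is of order $n^{-1/3}$. ∎
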